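# A Short Proof of the Generalized Dubovitskii-Milyutin Multiplier Rule in Set-Valued Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first-order multiplier rule of Khan and Tammer for set-valued optimization problems with regular data and several inequality and generalized equality constraints. The objective, the inequality constraints and the set constraint are merged into one map, and the multipliers are read off from one supporting hyperplane. The generalized Dubovitskii-Milyutin theorem is not used. The rule was stated for arbitrary normed spaces, and we show that it is false in that generality. We prove it under the original hypotheses when the decision space is a Banach space. In an incomplete space we prove it under a density condition, which is needed only for dual cones of the same sense and cannot be weakened.

*2000 Mathematics Subject Classification.* 90C26, 90C29, 90C30.

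*Key words.* Set-valued optimization, multiplier rule, lower Dini derivative, contingent cones, cones of the same sense.

## 1. Introduction

Let $I:=\{1,\dots,m\}$ and $J:=\{1,\dots,n\}$, and let $X$, $Y$, $Z_i$ $(i\in I)$ and $W_j$ $(j\in J)$ be real normed spaces. Fix pointed, closed, convex cones $K\subset Y$ and $C_i\subset Z_i$ with nonempty interiors, closed convex sets $D_j\subset W_j$, and a nonempty set $Q\subset X$. For set-valued maps $F:X\rightrightarrows Y$, $G_i:X\rightrightarrows Z_i$ and $H_j:X\rightrightarrows W_j$, consider the problem $(P)$:

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in S:=\{x\in Q\mid G_i(x)\cap -C_i\neq\emptyset\ \ \forall i\in I;\ \ H_j(x)\cap -D_j\neq\emptyset\ \ \forall j\in J\}.$$

A pair $(\bar x,\bar y)$ with $\bar x\in S$ and $\bar y\in F(\bar x)$ is a local weak minimizer of $(P)$ if $F(x)\cap(\bar y-\operatorname{int}K)=\emptyset$ for all $x\in S$ near $\bar x$.

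The method of Dubovitskii and Milyutin [3] expresses optimality as an empty intersection of convex cones, all but one of them open. Several equality constraints give several closed cones. Walczak [11] introduced cones of the same and of the opposite sense to treat this situation, and Kotarski [9] applied them to Pareto optimization. Khan and Tammer [8, Theorem 3.2] carried this theory over to $(P)$, building on [5, 7]. Their proof is the only one known to us. It establishes tangent cone inclusions for the objective and for the inequality constraints, and distinguishes three cases. In the main case it invokes the generalized Dubovitskii-Milyutin theorem from [9] for $m+n+2$ cones. It then converts $m+1$ of the resulting functionals into multipliers, one at a time, by a Farkas-type lemma modelled on Rigby [10].

The aim of this paper is to prove the rule without that theorem and without the conversion step. We regard the objective and the set constraint as two further inequality constraints and collect all the linearized inequalities in one map. A single supporting hyperplane then gives the final multipliers directly. It only remains to split one functional among the equality constraints. Only textbook functional analysis is quoted.

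The techniques have known sources. Separation in a product space is the classical route to Fritz John conditions, and for set-valued maps it appears in [2, 4]. Our sequence argument condenses those of [5, 7] and [8, Theorem 4.4]. The splitting lemma is, for Banach spaces, due to Walczak [11] (see also Jameson [6] on bounded decompositions), and we include its short proof. Our contribution is the reduction to one hyperplane, together with the following correction.

Walczak's result concerns Banach spaces, whereas [8] allows any normed space $X$. In that generality [8, Theorem 3.2] is false, so it cannot be proved exactly as printed. We prove it with no additional hypothesis when $X$ is complete, when $n=1$, or when the dual cones are of the opposite sense. In the remaining case we add a density condition and show that it is necessary for the rule to hold for all problems with the given tangent cones.

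The paper has four further sections. Section 2 fixes the terminology, Section 3 proves the multiplier rule, Section 4 treats the necessity of the density condition, and Section 5 contains some closing comments.

## 2. Preliminaries

A cone is a set that is stable under multiplication by positive numbers. For a subset $A$ of a normed space $\Xi$, we write $A^*:=\{\ell\in\Xi^*\mid \ell\ge0\text{ on }A\}$. The completion of $X$ is denoted by $\widehat X$, and the closure of $A\subset X$ in $\widehat X$ by $\widehat A$. We identify $X^*$ with the dual of $\widehat X$.

**Definition 2.1.** Let $\Omega\subset\Xi$ and $\bar z\in\operatorname{cl}\Omega$.

(a) The contingent cone $T(\Omega,\bar z)$ consists of all $z$ such that $\bar z+\lambda_kz_k\in\Omega$ for some sequences $\lambda_k\downarrow0$ and $z_k\to z$.

(b) The interiorly contingent cone $IT(\Omega,\bar z)$ consists of all $z$ such that, whenever $\lambda_k\downarrow0$ and $z_k\to z$, we have $\bar z+\lambda_kz_k\in\Omega$ for large $k$.

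(c) Sets $\Omega_1,\dots,\Omega_n$ containing $\bar z$ are optimally positioned at $\bar z$ if $T(\bigcap_j\Omega_j,\bar z)=\bigcap_jT(\Omega_j,\bar z)$.

The contingent cone is closed and contains $0$. For a map $R:X\rightrightarrows\Xi$ and a set $\Theta\subset\Xi$, we put $R[\Theta]^-:=\{x\in X\mid R(x)\cap\Theta\ne\emptyset\}$.

**Definition 2.2.** Let $\bar z\in R(\bar x)$. The lower Dini derivative $D_lR(\bar x,\bar z):X\rightrightarrows\Xi$ is defined as follows: $w\in D_lR(\bar x,\bar z)(x)$ if, whenever $\lambda_k\downarrow0$ and $x_k\to x$, there are $w_k\to w$ with $\bar z+\lambda_kw_k\in R(\bar x+\lambda_kx_k)$ for large $k$.

Rescaling the sequences shows that the graph of $D_lR(\bar x,\bar z)$ is a (possibly empty) cone.

**Definition 2.3.** [11] Cones $P_1,\dots,P_n\subset X^*$ are

(a) of the same sense, if for each $r>0$ there is $\rho>0$ such that $v_j\in P_j$ $(j\in J)$ and $\|\sum_jv_j\|\le r$ imply $\|v_j\|\le\rho$ for all $j$;

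(b) of the opposite sense, if $\sum_jv_j=0$ for some $v_j\in P_j$ that are not all zero.

These two properties exclude each other, since a nontrivial relation $\sum_jv_j=0$ can be scaled.

We shall use the following standard facts (see [1, Chapters IV and V]).

**Theorem 2.4.**

(a) (Hahn-Banach) *If a convex subset of a normed space has nonempty interior and does not contain $0$, then some nonzero continuous linear functional is nonnegative on it.*

(b) (Hahn-Banach) *If a point lies outside a nonempty closed convex cone in a locally convex space, then some continuous linear functional is negative at the point and nonnegative on the cone.*

(c) (Alaoglu, Krein-Šmulian) *In the dual of a Banach space, the closed unit ball $B$ is weak\* compact, and a convex set is weak\* closed if its intersection with $rB$ is weak\* closed for every $r>0$.*

## 3. The first-order multiplier rule

**Definition 3.1.** [8] A map $R:X\rightrightarrows\Xi$ is regular at $(\bar x,\bar z)\in\operatorname{graph}R$ if it has nonempty values, the graph of $D_lR(\bar x,\bar z)$ is convex, and $D_lR(\bar x,\bar z)[\Theta]^-$ is a (possibly empty) open cone for every open cone $\Theta\subset\Xi$.

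An inequality between a set of reals and a number is required to hold for every element of the set. For $\bar x\in S$ we put

$$\Omega_j:=H_j[-D_j]^-,\qquad M_j:=T(\Omega_j,\bar x),\qquad M:=\bigcap_{j\in J}M_j.$$

The density condition mentioned in the introduction is

$$\widehat M=\bigcap_{j\in J}\widehat{M_j}.\tag{1}$$

It holds automatically if $X$ is a Banach space, because the cones $M_j$ are closed. It is also trivial if $n=1$.

**Theorem 3.2.** *Let $(\bar x,\bar y)$ be a local weak minimizer of $(P)$, and let $\bar z_i\in G_i(\bar x)\cap-C_i$ for $i\in I$. Assume that:*

(a) *$L\subset IT(Q,\bar x)$ is a nonempty open convex cone;*

(b) *$F$ is regular at $(\bar x,\bar y)$, and $G_i$ is regular at $(\bar x,\bar z_i)$ for $i\in I$;*

(c) *the sets $\Omega_j$ are optimally positioned at $\bar x$, and the cones $M_j$ are convex;*

(d) *either the cones $M_j^*$ are of the opposite sense, or they are of the same sense and* (1) *holds.*

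*Then there are $s\in L^*$, $t\in K^*$, $u_i\in T(C_i,-\bar z_i)^*$ and $v_j\in M_j^*$, not all zero, such that $u_i(\bar z_i)=0$ for $i\in I$ and, for every $x\in X$,*

$$t\circ D_lF(\bar x,\bar y)(x)+\sum_{i\in I}u_i\circ D_lG_i(\bar x,\bar z_i)(x)\ \ge\ s(x)+\sum_{j\in J}v_j(x).\tag{2}$$

Apart from (1), all of these hypotheses are made in [8, Theorem 3.2], where $L$ is tacitly nonempty. The conclusion is the same as there.

The proof has three parts. To treat the objective as a constraint, set $G_0:=F-\bar y$, $Z_0:=Y$, $C_0:=K$ and $\bar z_0:=0$. For $i=0,\dots,m$, let

$$R_i:=D_lG_i(\bar x,\bar z_i),\qquad \Theta_i:=\operatorname{int}C_i+\mathbb R\bar z_i .$$

In particular, $R_0=D_lF(\bar x,\bar y)$. In the space $\Xi:=Z_0\times\dots\times Z_m\times X$, define

$$R(x):=R_0(x)\times\dots\times R_m(x)\times\{-x\},\qquad \Theta:=\Theta_0\times\dots\times\Theta_m\times L.$$

Then $\Theta$ is a nonempty open convex cone, and

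$$R[-\Theta]^-=L\cap\bigcap_{i=0}^mR_i[-\Theta_i]^-.\tag{3}$$

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, $R[-\Theta]^-\cap M=\emptyset$.*

*Proof.* Suppose that $x$ lies in both sets. By (c), there are $\lambda_k\downarrow0$ and $x_k\to x$ with $p_k:=\bar x+\lambda_kx_k\in\bigcap_j\Omega_j$. Since $x\in L\subset IT(Q,\bar x)$, we have $p_k\in Q$ for large $k$.

Fix $i\in\{0,\dots,m\}$. By (3), there are $w\in R_i(x)$ and $r\in\mathbb R$ with $w+r\bar z_i\in-\operatorname{int}C_i$. Definition 2.2 gives $w_k\to w$ such that, for large $k$,

$$G_i(p_k)\ni\bar z_i+\lambda_kw_k=(1-\lambda_kr)\bar z_i+\lambda_k(w_k+r\bar z_i)\in-C_i-\operatorname{int}C_i=-\operatorname{int}C_i .$$

Hence, for large $k$, we have $p_k\in S$ and, from $i=0$, also $F(p_k)\cap(\bar y-\operatorname{int}K)\ne\emptyset$. As $p_k\to\bar x$, this contradicts local weak minimality. ■

The next lemma produces the multipliers.

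**Lemma 3.4.** *Let $X$ and $\Xi$ be normed spaces, and let the graph of $R:X\rightrightarrows\Xi$ be a possibly empty convex cone. Let $\Theta\subset\Xi\setminus\{0\}$ be a nonempty open convex cone, and let $M\subset X$ be a convex cone containing $0$. If $\Phi:=R[-\Theta]^-$ is open and disjoint from $M$, then there is a nonzero pair $(\mu,v)\in\Theta^*\times M^*$ with $\mu\circ R(x)\ge v(x)$ for all $x\in X$.*

*Proof.* Put $N:=M$ if $\Phi\ne\emptyset$, and $N:=X$ otherwise. Then $M\subset N$ and $N\cap\Phi=\emptyset$. With the convex cone $\Gamma:=\operatorname{graph}R\cup\{(0,0)\}$, form the convex set

$$E:=\{(x-p,\ w+\theta)\mid (x,w)\in\Gamma,\ p\in N,\ \theta\in\Theta\}.$$

If $E$ contained the origin, there would be $(x,w)\in\Gamma$ with $x\in N$ and $w\in-\Theta$. Then $w\ne0$, so $x\in N\cap\Phi$, which is impossible.

Moreover, $E$ has nonempty interior. If $\Phi=\emptyset$, it contains $X\times\Theta$. Otherwise it contains $\Phi\times\Theta$: for $x\in\Phi$ and $\theta\in\Theta$, pick $w\in R(x)\cap-\Theta$ and write $\theta=w+(\theta-w)$, where $\theta-w\in\Theta$.

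By Theorem 2.4(a), some nonzero $(-v,\mu)\in X^*\times\Xi^*$ is nonnegative on $E$. That is,

$$[\mu(w)-v(x)]+v(p)+\mu(\theta)\ge0\qquad\text{for all }(x,w)\in\Gamma,\ p\in N,\ \theta\in\Theta.$$

Each of $(x,w)$, $p$ and $\theta$ can be taken arbitrarily close to zero, so each of the three summands is nonnegative. This is the assertion. ■

The last part is Walczak's result [11], applied in the completion.

**Lemma 3.5.** *Let $M_1,\dots,M_n\subset X$ be nonempty closed convex cones with intersection $M$. If their duals are of the same sense and* (1) *holds, then $M^*\subset\Sigma:=M_1^*+\dots+M_n^*$.*

*Proof.* Give $X^*$ the weak\* topology induced by $\widehat X$, and let $B$ be its closed unit ball. For $r$ and $\rho$ as in Definition 2.3(a),

$$\Sigma\cap rB=\Big(\sum_j(M_j^*\cap\rho B)\Big)\cap rB.$$

The sum on the right is a sum of weak\* compact sets, so $\Sigma$ is weak\* closed by Theorem 2.4(c).

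Let $v\notin\Sigma$. By Theorem 2.4(b), there is $\xi\in\widehat X$ with $v(\xi)<0$ and $\ell(\xi)\ge0$ for all $\ell\in\Sigma$. Since $M_j^*\subset\Sigma$, the same theorem shows that $\xi\in\widehat{M_j}$ for every $j$. By (1), $\xi\in\widehat M$, and therefore $v\notin M^*$. ■

*Proof of Theorem 3.2.* If the cones $M_j^*$ are of the opposite sense, choose $v_j\in M_j^*$, not all zero, with sum zero, and let the other multipliers vanish. Assume now that they are of the same sense and that (1) holds.

By (b), the graph of $R$ is a convex cone and the set (3) is open. Minimality, applied at $x=\bar x$, gives $0\notin\operatorname{int}K=\Theta_0$, so $0\notin\Theta$. In view of Proposition 3.3, Lemma 3.4 yields a nonzero pair $(\mu,v)$. Write $\mu=(u_0,\dots,u_m,s)$ and $t:=u_0$, and use Lemma 3.5 to write $v=\sum_jv_j$ with $v_j\in M_j^*$. These functionals are not all zero, and the inequality $\mu\circ R(x)\ge v(x)$ is exactly (2).

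Since $\mu$ is nonnegative on the product of cones $\Theta$, we have $s\in L^*$ and $u_i\in\Theta_i^*$. By continuity, $u_i$ is nonnegative on $\operatorname{cl}(C_i+\mathbb R\bar z_i)$. This set contains $C_i$, the line $\mathbb R\bar z_i$ and the cone $T(C_i,-\bar z_i)$. Hence $t\in K^*$, $u_i(\bar z_i)=0$ and $u_i\in T(C_i,-\bar z_i)^*$. ■

**Remark 3.6.** Assumption (d) serves only to split $v$. In every normed space, (a)-(c) alone give the conclusion with a single $v\in M^*$ in place of $v_1,\dots,v_n$.

## 4. The role of completeness

This section is not needed for the proof above. It shows that (1) cannot be weakened.

**Proposition 4.1.** *Let $M_1,\dots,M_n\subset X$ be nonempty closed convex cones whose duals are of the same sense, and suppose that* (1) *fails. Then there is a problem $(P)$ with $\bar x=0$ and $\Omega_j=T(\Omega_j,0)=M_j$ that satisfies all the other assumptions of Theorem 3.2 but not its conclusion.*

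*Proof.* Choose $\xi\in\bigcap_j\widehat{M_j}\setminus\widehat M$. By Theorem 2.4(b), there is $f\in M^*$ with $f(\xi)<0$. Take $m=1$, $Y=Z_1=\mathbb R$, $K=C_1=[0,\infty)$, $Q=L=W_j=X$, $D_j=M_j$, and

$$F(x)=\{f(x)\},\qquad G_1(x)=\{f(x)-1\},\qquad H_j(x)=\{-x\}.$$

Then $\Omega_j=M_j$ and $S\subset M$, so $(0,0)$ is a weak minimizer, with $\bar z_1=-1$. Both lower Dini derivatives equal $f$, which gives (b). A closed convex cone is its own contingent cone at $0$, which gives (c).

Suppose that multipliers exist. Then $s\in L^*=\{0\}$, and $u_1(\bar z_1)=0$ forces $u_1=0$. Thus (2) reads $tf\ge\sum_jv_j$ on $X$ with $t\ge0$, and linearity gives $tf=\sum_jv_j$. Evaluating at $\xi$, we obtain $tf(\xi)\ge0$, so $t=0$ and $\sum_jv_j=0$. As the dual cones are of the same sense, every $v_j$ is zero. This contradicts the nontriviality of the multipliers. ■

The following example shows that such cones exist.

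**Example 4.2.** Let $c_{00}$ be the space of finitely supported real sequences, and put $\sigma(a):=\sum_ka_k$. Equip $X:=c_{00}\times c_{00}$ with the norm

$$\|(a,b)\|:=\|a\|_\infty+\|b\|_\infty+|\sigma(a)+\sigma(b)|.$$

The subspaces $M_1:=c_{00}\times\{0\}$ and $M_2:=\{0\}\times c_{00}$ are closed, and $M=\{0\}$.

Let $e_k$ be the sequence whose first $k$ entries equal $1/k$ and whose other entries vanish. Then $\sigma(e_k)=1$ and $\|e_k\|_\infty=1/k$. Consequently $(e_k,0)$ and $(0,e_k)$ are Cauchy sequences with a common limit $\xi\in\widehat{M_1}\cap\widehat{M_2}$ of norm one. So (1) fails.

To see that the duals are of the same sense, let $v_j\in M_j^*$ for $j=1,2$. Then $v_j$ vanishes on $M_j$, and hence at $\xi$. Given $x=(a,b)$, put

$$\eta:=(0,b)-\sigma(b)\xi=\lim_k\,(-\sigma(b)e_k,\ b).$$

We have $\|\eta\|=\|b\|_\infty\le\|x\|$ and $v_1(x)=(v_1+v_2)(\eta)$. Therefore $\|v_1\|\le\|v_1+v_2\|$, and by symmetry $\|v_2\|\le\|v_1+v_2\|$.

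Proposition 4.1 now provides a problem without multipliers. Its cones $M_1$ and $M_2$ are nontrivial, and $\Omega_1$, $\Omega_2$ are optimally positioned at their only common point. It thus satisfies every hypothesis of [8, Theorem 3.2] and is a counterexample to that theorem as printed.

## 5. Concluding Remarks

The multiplier rule of Khan and Tammer follows from one sequence argument, one supporting hyperplane, and the weak\* closedness of a sum of dual cones. Completeness enters only in the last step and only for $X$, so the spaces $Y$, $Z_i$ and $W_j$ may be arbitrary normed spaces. For dual cones of the same sense, (1) is the exact substitute for completeness. As in [8], the equality constraints enter through the cones $M_j$ rather than through derivatives of the maps $H_j$. The second-order conditions of [8] are not considered here.
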